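# Generalized Nearly Optimistic Q-Learning with Minimax Regret up to a Constant

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Neustroev and de Weerdt bounded the regret of optimistic Q-learning for general learning rates and bonuses. We extend their theorem to estimates that may fall below the optimal values, and we weaken its condition on the learning rate. We then use the extension to design a new model-free algorithm. For $K$ episodes of $H$ steps and $X$ state-action pairs, the leading term of its regret is $\mathrm O(\sqrt{H^3XK})$ in expectation and $\mathrm O(\sqrt{H^3XK\ln(1/\delta)})$ at confidence $1-\delta$. Both are optimal up to a universal constant. To our knowledge, every earlier model-free bound loses at least a logarithmic factor. The same leading term holds for a wide range of learning rates, including $t^{-\omega}$ with $1/2<\omega<1$.

## KEYWORDS

Reinforcement learning; model-free learning; minimax regret

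## 1 INTRODUCTION

A reinforcement learning (RL) agent loses reward while it explores an unknown environment, and this loss is called its *regret*. Consider $K$ episodes of $H$ steps, with $X$ state-action pairs and rewards in $[0,1]$. Every algorithm has worst-case regret $\Omega(\sqrt{H^3XK})$ when $K$ is large [4]. Model-based methods come within logarithmic factors of this rate [2, 13], and Zamir et al. [11] recently removed those factors for the expected regret. These methods store an estimate of the whole transition kernel.

Model-free methods need much less memory. Jin et al. [5] proved that Q-learning with upper confidence bounds (UCBs) has regret $\mathrm O(\sqrt{H^5XK\iota})$, where $\iota$ is of order $\ln(HXK/\delta)$. Neustroev and de Weerdt [8] generalized this result to other learning rates and bonuses. For rates that decay as $t^{-\omega}$, their theorem gives regret of order $K^{1-\omega/2}$. Variance reduction later gave the optimal power of $H$ [15], and then a lower-order term $\tilde{\mathrm O}(H^6X)$ [7, 12]. A variance-dependent bound is also known [16]. Each of these leading terms contains a factor of at least $\sqrt\iota$, because the bonuses must keep all estimates optimistic at once.

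The main contribution of this paper is a model-free algorithm, UCB-CR, whose leading term has no such factor. It rests on a version of the theorem of [8] that allows a controlled amount of pessimism. The algorithm also reduces the lower-order term to $\tilde{\mathrm O}(H^4X)$, adapts to an unknown variance, and has the optimal leading term for every discount factor.

Several ingredients come from earlier work. Giving up strict optimism to remove a logarithm is the idea of the bandit algorithm MOSS [1]. Zamir et al. [11] carried it over to model-based RL by scaling the bonus with the variance and weighting the pessimism by occupancy probabilities, and we use both devices. Bonuses that decay faster than $t^{-1/2}$ appear in [6, 9]. Reference values are used for variance reduction in [10, 15]. Conditioning on the samples of later steps follows [13], and our shrinkage term plays a role similar to the monotonicity property of [14].

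Two obstacles are specific to model-free learning. First, the usual recursion for Q-learning needs non-negative errors. We shift the errors and show that only a small fraction of the shift enters the regret. Second, existing methods rely on optimism to settle their reference values. We instead let each state-action pair freeze its own reference.

We first recall the framework of [8]. Then we state and prove the extended theorem, apply it to UCB-CR, and show that the resulting rates cannot be improved.

## 2 BACKGROUND

This section fixes the model and notation. All constants hidden by $\mathrm O(\cdot)$ in our results are universal.

### 2.1 Non-Stationary Markov Decision Processes

We consider an episodic non-stationary Markov decision process (NS-MDP) with $S$ states and discount factor $\gamma\in(0,1]$. At each step $h\le H$ there are at most $X$ admissible state-action pairs $x=(s,a)$. Every state has an action, so $S\le X$. The transition probabilities $p_h(\cdot|x)$ and deterministic rewards $r_h(x)$ are unknown. We write $[\mathcal P_hf](x)\triangleq\sum_{s'}p_h(s'|x)f(s')$ and $H_\gamma\triangleq\sum_{h=1}^H\gamma^{h-1}$.

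In episode $k$ the agent starts in $s_1^k$ and follows a deterministic policy $\pi^k$. Its total regret is
$$R\triangleq\sum_{k=1}^K\big[V_1^\star-V_1^{\pi^k}\big](s_1^k).$$
The initial states form an arbitrary fixed sequence. Independently drawn initial states are covered by conditioning on them, and Remark 5.1 treats adaptively chosen ones.

As in [8], the values of all policies lie in known intervals $[V_h^-,V_h^+]$, with $V_{H+1}^\pm=0$. Let $D>0$ be the largest length of these intervals. We replace $r_h$ by $\gamma^{h-1}(r_h-V_h^-+\gamma V_{h+1}^-)$. This preserves the regret and removes the discount from the Bellman equations:
$$Q_h^\star=r_h+\mathcal P_hV_{h+1}^\star,\qquad V_h^\star(s)=\max_aQ_h^\star(s,a),\qquad V_{H+1}^\star=0.$$
All values and Q-values of step $h$ now lie in $[0,D_h]$, where $D_h\triangleq\gamma^{h-1}(V_h^+-V_h^-)\le D$. We use these units from here on.

Let $\sigma_h^2(x)$ be the variance of $V_{h+1}^\star$ under $p_h(\cdot|x)$. The *total variance* of the problem is
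$$\mathcal V\triangleq\max_{\pi,h,s}\ \mathbb E_\pi\Big[\sum_{j=h}^H\gamma^{1-j}\sigma_j^2(x_j)\ \Big|\ s_h=s\Big].$$
The following is a form of the law of total variance (cf. [2]).

**Proposition 2.1.** *We always have $\mathcal V\le HD^2$. If the original rewards are non-negative and $V_h^-=0$ for all $h$, then $\mathcal V\le2D^2$.*

*Proof.* Each summand is at most $D^2$, which gives the first claim. For the second, put $A_j=V_j^\star(s_j)$ and $A_j'=[\mathcal P_jV_{j+1}^\star](x_j)$, so that $0\le A_j'\le A_j\le\gamma^{j-1}D$. The weights $\gamma^{1-j}$ are non-decreasing and $A_{H+1}=0$. Hence
$$\mathbb E\sum_{j\ge h}\gamma^{1-j}(A_{j+1}^2-A_j'^2)\le\mathbb E\sum_{j\ge h}\gamma^{1-j}(A_j^2-A_j'^2)\le2D\,\mathbb E\sum_{j\ge h}(A_j-A_j')=2DV_h^\star(s).\qquad\square$$

### 2.2 Generalized Optimistic Q-Learning

Algorithm 1 is the greedy version of the algorithm of [8]. It has a learning rate $\alpha_t\in(0,1]$, a confidence bonus $b_t$, and a bonus for optimism $\upsilon(t)$. Here $t$ counts the visits to a pair at a given step. The bonuses may depend on the step and on the observed data. The augmented values are
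$$\bar Q_h(x)\triangleq Q_h(x)+\upsilon(t),\qquad\bar V_h(s)\triangleq\min\big\{D_h,\max_a\bar Q_h(s,a)\big\},\qquad\bar V_{H+1}\triangleq0.$$

> **Algorithm 1.** Set $Q_h(x)\leftarrow Q_h^0$ and all counters to zero. In each episode, for $h=1,\dots,H$:
> 1. Take an action $a_h$ maximizing $\bar Q_h(s_h,\cdot)$, with a fixed rule for ties. Let $x_h=(s_h,a_h)$.
> 2. Observe $r_h(x_h)$ and $s_{h+1}$, increment the counter $t$ of $(h,x_h)$, and compute $b_t$.
> 3. Set $Q_h(x_h)\leftarrow(1-\alpha_t)Q_h(x_h)+\alpha_t\big(r_h(x_h)+b_t+\bar V_{h+1}(s_{h+1})\big)$.

A superscript $k$ on an estimate refers to the beginning of episode $k$. The cumulative learning rates are $\alpha_t^i\triangleq\alpha_i\prod_{j=i+1}^t(1-\alpha_j)$. If $\alpha_1=1$, then $\sum_{i=1}^t\alpha_t^i=1$ for $t\ge1$, by induction.

Theorem 3.2 of [8] states that, under its conditions, $R=\mathrm O(\mu(X+B+E))$ with high probability. The terms $B$ and $E$ measure the bonuses and the estimation error. The magnitude $\mu$ is at least of order $\sum_h\eta^{h-1}D_h$, where $\eta\ge\max_i\sum_{t=i}^K\alpha_t^i$. The algorithm UCB-H$^+$ of [8] uses the rates
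$$\alpha_t=\frac{\Lambda+1}{\Lambda+t^\omega},\qquad\Lambda\ge0,\quad\tfrac12<\omega\le1.\tag{1}$$

## 3 NEAR OPTIMISM IN Q-LEARNING

This section presents our results. We describe how estimation errors propagate, introduce the new method, and then state the conditions and the bounds.

### 3.1 Representation of Errors

Fix a step $h$ and a pair $x$. Let $k_i$ be the episode of its $i$-th visit, and let $s_i'$ be the next state observed at that visit. Define
$$\xi_i\triangleq V_{h+1}^\star(s_i')-[\mathcal P_hV_{h+1}^\star](x),\qquad\phi_h^k\triangleq[\bar V_h^k-V_h^\star](s_h^k).$$
Suppose that $\alpha_1=1$ and that $x$ has been visited $t\ge1$ times before episode $k$. Unrolling the updates gives
$$[\bar Q_h^k-Q_h^\star](x)=u_h^k(x)+\sum_{i=1}^t\alpha_t^i\phi_{h+1}^{k_i},\qquad u_h^k(x)\triangleq\upsilon(t)+\sum_{i=1}^t\alpha_t^i(b_i+\xi_i).\tag{2}$$
We call $u_h^k(x)$ the *margin*. The bonuses of [8] keep every margin non-negative. We allow negative margins.

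### 3.2 Generalized Nearly Optimistic Q-Learning

We call a learning rate *regular* if $\alpha_1=1$ and $0\le1/\alpha_{t+1}-1/\alpha_t\le1$ for all $t$. All rates (1) are regular.

**Example 3.1 (UCB with a cube-root bonus, UCB-CR).** The inputs are a regular learning rate, $\delta\in(0,1]$, an integer $\rho\ge2$, a positive bound $\bar{\mathcal V}\in[\mathcal V,2HD^2]$, and a level $\ell\in[1,\iota]$. Proposition 2.1 supplies a valid $\bar{\mathcal V}$. We set
$$\iota\triangleq\ln\frac{16HXK}\delta,\quad\theta\triangleq\frac1{\rho H\iota^2},\quad z\triangleq\frac{D\iota}\theta,\quad\lambda\triangleq\sqrt{\frac{H_\gamma X\ell}{K\bar{\mathcal V}}},\quad\lambda_h\triangleq\gamma^{1-h}\lambda,$$
$$w_h(v,n)\triangleq\min\bigg\{\Big(\frac{v\iota}n\Big)^{1/2},\ \Big(\frac{v\ell^2}{\lambda_hn^2}\Big)^{1/3}\bigg\}.$$

*References.* If state $s$ has not been visited at step $h$ before episode $k$, let $F_h^k(s)\triangleq D_h$. Otherwise, let $\rho^l$, with $l\ge0$, be the largest power of $\rho$ not exceeding the number of such visits. Let $F_h^k(s)$ be the minimum of $\bar V_h^{k'}(s)$ over the episodes $k'$ of the first $\rho^l$ visits. Put $F_{H+1}^k\triangleq0$. To implement this, each state keeps a running minimum and records it, with the episode number, at visits $1,\rho,\rho^2,\dots$. Any past reference can then be looked up.

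*Blocks.* The visits $2^j,\dots,2^{j+1}-1$ to a pair $x$ at step $h$ form its block $j\ge0$. At the first visit of the block, the pair stores the episode number. This freezes the function $G_j\triangleq F_{h+1}^{k_{2^j}}$. The pair then accumulates the empirical mean $m_j$ and the empirical variance $\hat v_j$ (with divisor $2^j$) of $G_j(s_i')$ over the block.

*Bonuses.* Run Algorithm 1 with $Q_h^0=D_h$, $\upsilon(0)=0$, $\upsilon(t)=60z\alpha_t$ for $t\ge1$, and $b_1=0$. For a visit $i$ in block $j+1$, use
$$b_i=m_j-G_j(s_i')+\theta\big[G_j-\bar V_{h+1}^{k_i}\big](s_i')+4w_h(\hat v_j,2^j)+60z\,2^{-j}.\tag{3}$$

The first two terms of (3) replace the noise of one transition by the average noise of a block. This makes the leading term independent of the learning rate. The shrinkage term with $\theta$ pays for inaccuracy of the reference. The cube-root branch of $w_h$ is too small to guarantee optimism, but its sum over the visits contains no logarithm.

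#### 3.2.1 Conditions on the learning rate

We now return to a general instance of Algorithm 1.

**Condition 1.** *The learning rate has $\alpha_1=1$.*

**Condition 2.** *There are an integer $t_0\ge1$ and a number $\eta\ge1$ such that $\sum_{t=\max\{i,t_0\}}^K\alpha_t^i\le\eta$ for all $i\ge1$.*

The corresponding condition of [8] is the case $t_0=1$. Discarding the first visits can bring $\eta$ much closer to one.

#### 3.2.2 Conditions on the bonuses

The next two conditions concern a single run of the algorithm. The first replaces optimism.

**Condition 3.** *There is an $\varepsilon\ge0$ such that $\bar V_h^k\ge V_h^\star-\varepsilon$ for all $h$ and $k$.*

Write $\Psi_h\triangleq\sum_k(\phi_h^k+\varepsilon)$. Let $t_h^k$ be the number of visits to $x_h^k$ at step $h$ before episode $k$. The last condition lets the margins depend on the errors of the next step.

**Condition 4.** *There are $B_h\ge0$ and $\nu\ge0$ such that, for all $h$,*
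$$\sum_{k:\,t_h^k\ge t_0}u_h^k(x_h^k)\le B_h+\nu\Psi_{h+1}.$$

### 3.3 The Total Regret Bounds

Let $g_h^k\triangleq V_h^\star(s_h^k)-Q_h^\star(x_h^k)\ge0$ and $\hat R\triangleq\sum_{k,h}g_h^k$. By the Bellman equations, the regret of episode $k$ is the conditional expectation of $\sum_hg_h^k$ at the start of that episode. Thus $R-\hat R$ is a sum of martingale differences.

**Theorem 3.2.** *Let Conditions 1 and 2 hold. On every run that satisfies Conditions 3 and 4, with $q\triangleq\eta+\nu$,*
$$\hat R\le\sum_{k=1}^K[V_1^\star-\bar V_1^k](s_1^k)+\sum_{h=1}^Hq^{h-1}\big(t_0X(D_h+\varepsilon)+B_h\big)+(q^H-1)K\varepsilon.\tag{4}$$

Pessimism is charged in full only at the initial states. Its worst-case size $\varepsilon$ enters the last term with the factor $q^H-1$, which can be small.

*Remark 3.1.* Theorem 3.2 contains the theorem of [8]. On the event of [8, Lemma 4.5], the estimates are optimistic and each margin is at most twice the total bonus. Taking $\varepsilon=\nu=0$ and $t_0=1$ gives $\hat R=\mathrm O(\mu(X+B))$. The Azuma–Hoeffding inequality for $R-\hat R$ supplies the term $\mu E$.

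The bound can improve even for an unchanged algorithm. For $\gamma=1$ and $\alpha_t=t^{-\omega}$ with $\omega<1$, the condition of [8] forces $\eta\ge2-2^{-\omega}$, so $\mu$ is exponential in $H$. Lemma 4.1 below gives $\eta=1+1/H$ with $t_0=\lceil(H+1)^{1/(1-\omega)}\rceil$.

Applying Theorem 3.2 to UCB-CR gives our main result.

**Theorem 3.3.** *Let the learning rate be regular, and let $t_0\ge1$ be an integer with $1/\alpha_{t+1}-1/\alpha_t\le1/(H\iota^2)$ for all $t\ge t_0$. Put*
$$\Gamma\triangleq\sqrt{H_\gamma XK\min\{\bar{\mathcal V}\ell,\ \mathcal V\iota\}},\qquad L\triangleq DHX\bigg(t_0+\rho H\iota^3\Big(\iota+\sum_{t=1}^{\lceil K/X\rceil}\alpha_t\Big)\bigg).$$
*Then UCB-CR satisfies $R=\mathrm O(\Gamma+L)$ with probability at least $1-\delta-e^{-\ell}$, and $\mathbb ER\le\mathrm O(\Gamma+L)+\delta DK$. It stores $\mathrm O(HX+HS\log_\rho\lceil K/X\rceil)$ numbers.*

**Corollary 3.4.** *Let the original rewards lie in $[0,1]$, and take $D=H_\gamma$ and $\bar{\mathcal V}=2H_\gamma^2$. With $\ell=1$ and $\delta=1/K$,*
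$$\mathbb ER=\mathrm O\Big(\sqrt{H_\gamma^3XK}+L\Big).$$
*With $\ell=\ln(e/\delta)$, with probability at least $1-2\delta$,*
$$R=\mathrm O\Big(\sqrt{H_\gamma^3XK\ln(e/\delta)}+L\Big).$$
*For the rates (1), the following hold.*

*(a) If $\omega=1$ and $\Lambda=H\iota^2$, then $L=\mathrm O(\rho H^4X\iota^6)$.*

*(b) If $1/2<\omega<1$ and $\rho=2$, then $L=\mathrm o(\sqrt K)$ as $K\to\infty$, for every fixed $\Lambda\ge0$.*

*(c) If the transitions are deterministic, the square-root terms can be omitted, with no change to the algorithm.*

*Proof.* The choice of $\bar{\mathcal V}$ is valid by Proposition 2.1. In (a), $t_0=1$ and $\sum_{t\le K}\alpha_t=\mathrm O(H\iota^3)$. In (b), $1/\alpha_{t+1}-1/\alpha_t\le t^{\omega-1}$, so $t_0=\lceil(H\iota^2)^{1/(1-\omega)}\rceil$ is valid, and $\sum_{t\le K}\alpha_t\le(\Lambda+1)K^{1-\omega}/(1-\omega)$. In (c), $\mathcal V=0$ and hence $\Gamma=0$. $\square$

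Consider case (a) with $\gamma=1$. For $\rho=2$, the square-root term dominates once $K\ge H^5X\iota^{12}$. For $\rho=1+\lceil(K/X)^{1/12}\rceil$, it dominates once $K\ge H^6X\iota^{15}$, and the memory is $\mathrm O(HX)$, as in ordinary Q-learning. The corresponding threshold in [7, 12] is $\tilde{\mathrm O}(H^9X)$. Table 1 compares the bounds.

| Method | Leading term | Lower-order term | Memory |
|---|---|---|---|
| UCB-H [5] | $\sqrt{H^5XK\iota}$ | none | $HX$ |
| UCB-H$^+$ [8] | $\sqrt{H^5X^\omega K^{2-\omega}\iota}$ | none | $HX$ |
| UCB-Advantage [15] | $\sqrt{H^3XK\iota}+\sqrt{H^3K\iota^3}$ | $\mathrm{poly}(H,X,\iota)K^{1/4}$ | $HX$ |
| Q-EarlySettled-LowCost [12] | $\iota\sqrt{H^3XK}$ | $H^6X\iota^2$ | $HX$ |
| MORE-UCBVI [11] (model-based, in expectation) | $\sqrt{H^3XK}$ | $H^3SX\ln^2K$ | $HSX$ |
| **UCB-CR**, $\rho=2$ | $\sqrt{H^3XK\ell}$ | $H^4X\iota^6$ | $HX+HS\ln K$ |
| **UCB-CR**, larger $\rho$ | $\sqrt{H^3XK\ell}$ | $H^4X\iota^6\lceil K/X\rceil^{1/12}$ | $HX$ |

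**Table 1:** Regret for $\gamma=1$ and rewards in $[0,1]$. Here $\ell=1$ in expectation and $\ell=\ln(e/\delta)$ with high probability.

## 4 PROOF OF THEOREM 3.2

We first give a criterion for Condition 2. Then we derive a recursion for the shifted errors.

### 4.1 Properties of the Learning Rate

**Lemma 4.1.** *A regular learning rate satisfies $\alpha_t^i\le\alpha_t$ for $1\le i\le t$. If also $1/\alpha_{t+1}-1/\alpha_t\le\kappa<1$ for all $t\ge t_0$, then Condition 2 holds with $\eta=1/(1-\kappa)$.*

*Proof.* Since $\alpha_{t+1}^i=(1-\alpha_{t+1})\alpha_t^i$,
$$\frac{\alpha_t^i}{\alpha_t}-\frac{\alpha_{t+1}^i}{\alpha_{t+1}}=\Big(1-\frac1{\alpha_{t+1}}+\frac1{\alpha_t}\Big)\alpha_t^i\ge0.$$
The ratio $\alpha_t^i/\alpha_t$ equals one at $t=i$, which proves the first claim. For $t\ge t_0$, the right-hand side is at least $(1-\kappa)\alpha_t^i$. Summing over $t\ge\max\{i,t_0\}$ proves the second. $\square$

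### 4.2 Recursion on the Shifted Errors

*Proof of Theorem 3.2.* We have $\phi_h^k+g_h^k=\bar V_h^k(s_h^k)-Q_h^\star(x_h^k)\le D_h$. We use this bound for the at most $t_0X$ episodes with $t_h^k<t_0$.

In the other episodes, greedy selection gives $\bar V_h^k(s_h^k)\le\bar Q_h^k(x_h^k)$. With $t=t_h^k$, equation (2) then yields
$$\phi_h^k+\varepsilon+g_h^k\le u_h^k(x_h^k)+\sum_{i=1}^t\alpha_t^i\big(\phi_{h+1}^{k_i}+\varepsilon\big).$$
Sum over $k$. For a given pair, each value of $t$ occurs at most once. By Condition 2, each term $\phi_{h+1}^{k'}+\varepsilon$ therefore receives total weight at most $\eta$. These terms are non-negative by Condition 3. Together with Condition 4, this gives
$$\Psi_h+\sum_kg_h^k\le t_0X(D_h+\varepsilon)+B_h+q\Psi_{h+1}.$$
Multiply by $q^{h-1}\ge1$ and sum over $h$. Substituting $\Psi_{H+1}=K\varepsilon$ and $\Psi_1=K\varepsilon+\sum_k\phi_1^k$ gives (4). $\square$

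## 5 ANALYSIS OF THE NEW UCB-BASED METHOD

We prove Theorem 3.3 by verifying Conditions 1–4. If $K<2H^2X\iota^4$, then $R\le DK\le L$. We therefore assume $K\ge2H^2X\iota^4$ and set
$$\varepsilon\triangleq(\iota/\ell)^2\lambda\mathcal V.$$
Then $\varepsilon^2\le\iota^4H_\gamma X\bar{\mathcal V}/K\le D^2$. The algorithm does not use $\varepsilon$. Note also that $\iota>2$, so $H\theta\le1/8$.

### 5.1 Conditions on the Learning Rate

Condition 1 is part of regularity. By Lemma 4.1, Condition 2 holds with $\eta\le1+2/(H\iota^2)\le2$.

### 5.2 Noise Not Covered by the Bonus

For each $(h,x)$, draw in advance an infinite i.i.d. sequence $s_1',s_2',\dots$ from $p_h(\cdot|x)$, independently across all $(h,x)$. The $i$-th visit uses the $i$-th element. This does not change the law of the process.

When $(h,x)$ is fixed, we abbreviate $\sigma^2=\sigma_h^2(x)$ and $\mathcal Pf=[\mathcal P_hf](x)$. We consider blocks $j$ of length $n=2^j\le K$. We write $\hat{\mathcal P}_jf$ and $\bar\xi_j$ for the averages of $f(s_i')$ and $\xi_i$ over block $j$. Finally, $\|Y\|_\ell\triangleq(\mathbb E|Y|^\ell)^{1/\ell}$.

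Bernstein's inequality [3, Chapter 2] states that, for each $y\ge0$, with probability at least $1-2e^{-y}$,
$$|\bar\xi_j|\le\sqrt{2\sigma^2y/n}+Dy/n.\tag{5}$$
Let $y_j$ be the smallest $y\in[0,\iota]$ satisfying (5), or $\iota$ if there is none. Thus $\Pr(y_j>y)\le2e^{-y}$. Define
$$\chi_j\triangleq\Big(\sqrt{2\sigma^2y_j/n}-2w_h(\sigma^2,n)\Big)^+,\qquad d_h(x)\triangleq\max_j\chi_j,\qquad o_h(x)\triangleq\sum_j2^j(\chi_j-\lambda_h\sigma^2)^+.$$
These variables depend only on the sequence drawn for $(h,x)$. We use $d_h$ to control underestimation and $o_h$ to control overestimation.

**Lemma 5.1.** *We always have $d_h(x)\le\frac12(\iota/\ell)^2\lambda_h\sigma^2$. Moreover, $\|d_h(x)\|_\ell=\mathrm O(\lambda_h\sigma^2)$ and $\|o_h(x)\|_\ell=\mathrm O(\ell/\lambda_h)$.*

*Proof.* Assume $\sigma>0$, since otherwise all $\chi_j$ vanish. Put $a_j=y_j/\ell$ and $\zeta_j=\ell/(\lambda_h^2\sigma^22^j)$. Because $y_j\le\iota$, the square-root branch of $w_h$ never makes $\chi_j$ positive. Hence
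$$\chi_j=\lambda_h\sigma^2Z_j,\qquad Z_j\triangleq\Big(\sqrt{2a_j\zeta_j}-2\zeta_j^{2/3}\Big)^+.$$
We have $Z_j>0$ only if $\zeta_j<a_j^3/8$. Therefore
$$Z_j\le\min\Big\{\sqrt{2a_j\zeta_j},\ \ a_j^2/2,\ \ a_j^{7/2}\zeta_j^{-1/2}\Big\}.\tag{6}$$
The middle bound proves the first claim.

The tail bound on $y_j$ gives $\mathbb Ey_j^p\le2p^p$ for $p\ge1$. Thus $\|a_j^p\|_\ell\le2p^p$ for $p\ge1$, and $\|a_j^{1/2}\|_\ell\le\sqrt2$ by Jensen's inequality. By (6),
$$\|Z_j\|_\ell=\mathrm O\big(\min\{\zeta_j^{1/2},\zeta_j^{-1/2}\}\big).$$
Since $\zeta_{j+1}=\zeta_j/2$, these norms sum to $\mathrm O(1)$. This proves the second claim.

Finally, $(Z_j-1)^+\le\min\{Z_j^4,Z_j\}$, so (6) gives
$$2^j(\chi_j-\lambda_h\sigma^2)^+=\frac\ell{\lambda_h}\cdot\frac{(Z_j-1)^+}{\zeta_j}\le\frac\ell{\lambda_h}\,4a_j^2\min\{\zeta_j,\zeta_j^{-1}\}.$$
Taking norms and summing over $j$ proves the third claim. $\square$

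Fix an optimal policy $\pi^\star$. Define $\Delta_{H+1}\triangleq0$ and, with $x=(s,\pi_h^\star(s))$,
$$\Delta_h(s)\triangleq d_h(x)+\theta\varepsilon+[\mathcal P_h\Delta_{h+1}](x).\tag{7}$$
The function $\Delta_h$ depends only on the sequences drawn for steps $h,\dots,H$.

**Corollary 5.2.** *We always have $0\le\Delta_h\le\varepsilon$. For every state $s$, $\|\Delta_1(s)\|_\ell=\mathrm O(\lambda\mathcal V)$.*

*Proof.* Unrolling (7) expresses $\Delta_h(s)$ as $(H-h+1)\theta\varepsilon$ plus a weighted sum of the $d_{h'}(x)$. The weights are the occupancy probabilities of $\pi^\star$ from $(h,s)$, which are not random. With the same weights, the numbers $\lambda_{h'}\sigma_{h'}^2(x)$ sum to at most $\lambda\mathcal V$. Lemma 5.1 gives $\Delta_h\le\varepsilon/8+\varepsilon/2$. The norm bound follows from Lemma 5.1, Minkowski's inequality, and $H\theta\varepsilon\le\lambda\mathcal V$. $\square$

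### 5.3 Concentration Bounds

We use the following standard inequality.

**Lemma 5.3.** *Let $Y_1,\dots,Y_N\in[0,M]$ be adapted to a filtration, with conditional means $\bar Y_i$ given the past. For $a\in(0,1]$, with probability at least $1-2e^{-\iota}$,*
$$\Big|\sum_iY_i-\sum_i\bar Y_i\Big|\le a\sum_i\bar Y_i+M\iota/a.$$

*Proof.* Assume $M>0$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the conditional mean of $e^{\pm aY_i/M}$ is at most $e^{(\pm a+a^2)\bar Y_i/M}$. Apply Markov's inequality to the two resulting supermartingales. $\square$

Let $f_h^k\triangleq(F_h^k-V_h^\star+\varepsilon)^+$. This function takes values in $[0,2D]$, is non-increasing in $k$, and is determined before episode $k$. For a fixed $(h,x)$, write $f_j\triangleq f_{h+1}^{k_{2^j}}$. Inside a sum over visits $i\ge2$, the index $j$ denotes the block preceding that of $i$, and $n=2^j$.

**Lemma 5.4.** *With probability at least $1-\delta$, the following hold for every $(h,x)$, every completed block $j$, and every attained count $t\ge1$:*
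$$|\hat{\mathcal P}_jf_j-\mathcal Pf_j|\le\tfrac\theta4\mathcal Pf_j+8z/n,\tag{8}$$
$$\Big|\sum_{i=2}^t\alpha_t^i\big(f_j(s_i')-\mathcal Pf_j\big)\Big|\le\tfrac\theta4\sum_{i=2}^t\alpha_t^i\mathcal Pf_j+8z\alpha_t,\tag{9}$$
$$\sum_{i=1}^t\alpha_t^i\Delta_{h+1}(s_i')\le(1+\theta)\mathcal P\Delta_{h+1}+z\alpha_t,\tag{10}$$
$$|\bar\xi_j|\le\sqrt{\frac{2\sigma^2\iota}n}+\frac{D\iota}n,\qquad\Big|\frac1n\sum_{i=n}^{2n-1}\xi_i^2-\sigma^2\Big|\le\frac{\sigma^2}2+\frac{2D^2\iota}n.\tag{11}$$
*On the same event,*
$$\sum_k[\mathcal P_hf_{h+1}^k](x_h^k)\le2\sum_kf_{h+1}^k(s_{h+1}^k)+8D\iota\quad\text{for all }h,\tag{12}$$
$$R\le2\hat R+4HD\iota,\qquad\sum_{k,h}\gamma^{1-h}\sigma_h^2(x_h^k)\le3K\mathcal V.\tag{13}$$

*Proof.* The first part of (11) is (5) with $y=\iota$. The other inequalities follow from Lemma 5.3.

- For (8) and (9), index by visits and set $Y_i=0$ for visits that do not occur. The function $f_j$ is determined before any transition of blocks $j$ and $j+1$ is revealed. Take $a=\theta/4$, with $M=2D/n$ for (8) and $M=2D\alpha_t$ for (9). The latter uses Lemma 4.1.
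- For (10), condition on the sequences drawn for later steps. This fixes $\Delta_{h+1}\in[0,D]$ and leaves the $s_i'$ i.i.d. Take $a=\theta$ and $M=D\alpha_t$.
- For the second part of (11), for (12), and for the first part of (13), take $a=1/2$ with $M=D^2/n$, $2D$, and $HD$, respectively.
- For the second part of (13), each episode contributes at most $H\mathcal V$ and has conditional mean at most $\mathcal V$. Take $a=1$ and use $K\ge H\iota$.

There are at most $5HXK+H+2\le8HXK$ applications, each failing with probability at most $2e^{-\iota}$. $\square$

We call this the *good event* and assume it throughout Section 5.4.

### 5.4 Conditions on the Bonuses

We first bound the margins from both sides.

**Lemma 5.5.** *Suppose that $\bar V_{h+1}^{k'}\ge V_{h+1}^\star-\varepsilon$ for all $k'$. Let $x$ have $t\ge1$ visits at step $h$ before episode $k$, and put $\psi_i\triangleq\phi_{h+1}^{k_i}+\varepsilon$. Then*
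$$z\alpha_t-d_h(x)-\theta\sum_{i=1}^t\alpha_t^i\psi_i\ \le\ u_h^k(x)\ \le\ \mathrm O\Big(z\alpha_t+\sum_{i=2}^t\alpha_t^i\beta_j\Big),$$
*where $\beta_j\triangleq w_h(\sigma^2,n)+\chi_j+\theta\mathcal Pf_j+z/n$.*

*Proof.* The assumption gives $f_j=G_j-V_{h+1}^\star+\varepsilon$ and $\psi_i\in[0,2D]$.

*Comparing the variances.* Let $\hat\sigma^2=n^{-1}\sum\xi_i^2-\bar\xi_j^2$ be the empirical variance of $V_{h+1}^\star$ on block $j$. By (11), $\sigma\le D/2$, and $|\bar\xi_j|\le D$, we have $\bar\xi_j^2\le3D^2\iota/n$. Using (11) again, with $D\iota\le z$,
$$\sigma^2\le2\hat\sigma^2+10Dz/n,\qquad\hat\sigma^2\le2\sigma^2+2Dz/n.$$
By (8), the empirical variance of $f_j$ is at most $2D\hat{\mathcal P}_jf_j\le4D\mathcal Pf_j+16Dz/n$. The variance of a sum of two variables is at most twice the sum of their variances. So each of $\hat\sigma^2$ and $\hat v_j$ is at most twice the other plus $8D\mathcal Pf_j+32Dz/n$. Consequently, each of $\sigma^2$ and $\hat v_j$ is at most four times the other plus
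$$e_j\triangleq16D\mathcal Pf_j+74Dz/n.$$
Since $D\iota=\theta z$,
$$w_h(e_j,n)\le\sqrt{e_j\iota/n}\le4\sqrt{\theta\mathcal Pf_j\cdot z/n}+9z/n\le\tfrac\theta4\mathcal Pf_j+25z/n.$$
The function $w_h(\cdot,n)$ is non-decreasing and concave and vanishes at zero, so it is subadditive. Also $w_h(4v,n)\le2w_h(v,n)$. Hence
$$w_h(\sigma^2,n)\le2w_h(\hat v_j,n)+\tfrac\theta4\mathcal Pf_j+25z/n,\tag{14}$$
and the same holds with $\sigma^2$ and $\hat v_j$ exchanged.

*Expanding the margin.* For $i\ge2$, substituting $G_j=V_{h+1}^\star+f_j-\varepsilon$ into (3) gives
$$b_i+\xi_i+\theta\psi_i=\bar\xi_j+4w_h(\hat v_j,n)+60z/n+\hat{\mathcal P}_jf_j-(1-\theta)f_j(s_i').$$
Let $I\triangleq\sum_{i=2}^t\alpha_t^i\big(\hat{\mathcal P}_jf_j-(1-\theta)f_j(s_i')\big)$. By (2),
$$u_h^k(x)+\theta\sum_{i=1}^t\alpha_t^i\psi_i=60z\alpha_t+\alpha_t^1(\xi_1+\theta\psi_1)+I+\sum_{i=2}^t\alpha_t^i\Big(\bar\xi_j+4w_h(\hat v_j,n)+\frac{60z}n\Big).\tag{15}$$
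The second term on the right has absolute value at most $2D\alpha_t\le z\alpha_t$. By (8) and (9),
$$\sum_{i=2}^t\alpha_t^i\Big(\frac\theta2\mathcal Pf_j-\frac{8z}n\Big)-8z\alpha_t\ \le\ I\ \le\ \sum_{i=2}^t\alpha_t^i\Big(\frac{3\theta}2\mathcal Pf_j+\frac{8z}n\Big)+8z\alpha_t.\tag{16}$$
By (11), inequality (5) holds at $y=y_j$. Thus
$$|\bar\xi_j|\le2w_h(\sigma^2,n)+\chi_j+z/n.\tag{17}$$

For the lower bound, (14) and (17) give
$$\bar\xi_j+4w_h(\hat v_j,n)\ge-d_h(x)-\tfrac\theta2\mathcal Pf_j-51z/n.$$
Insert this and (16) into (15). The terms with $\mathcal Pf_j$ cancel. The coefficient of $z/n$ is $60-51-8>0$, and that of $z\alpha_t$ is at least $60-1-8>1$.

For the upper bound, insert (16), (17), and the exchanged form of (14) into (15), and use $\psi_i\ge0$. $\square$

**Lemma 5.6.** *We have $\bar V_h^k\ge V_h^\star-\Delta_h$ for all $h$ and $k$. In particular, Condition 3 holds.*

*Proof.* We use backward induction on $h$, starting from the trivial case $H+1$. The induction hypothesis and Corollary 5.2 allow us to apply Lemma 5.5 at step $h$.

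Let $x=(s,\pi_h^\star(s))$. If $x$ is unvisited, then $\bar V_h^k(s)=D_h\ge V_h^\star(s)$. Otherwise, equation (2), Lemma 5.5, the induction hypothesis, and (10) give
$$\begin{aligned}[\bar Q_h^k-Q_h^\star](x)&\ge z\alpha_t-d_h(x)-\theta\varepsilon+(1-\theta)\sum_{i=1}^t\alpha_t^i\phi_{h+1}^{k_i}\\&\ge z\alpha_t-d_h(x)-\theta\varepsilon-(1-\theta)\big((1+\theta)\mathcal P\Delta_{h+1}+z\alpha_t\big)\ \ge\ -\Delta_h(s).\end{aligned}$$
Since $Q_h^\star(x)=V_h^\star(s)\le D_h$, the claim follows. $\square$

Let $N_h(x)$ be the total number of visits to $x$ at step $h$, and let $J_h(x)\triangleq\{j\ge0:2^{j+1}\le N_h(x)\}$. Define
$$M_h\triangleq\sum_x\sum_{j\in J_h(x)}2^j\big(w_h(\sigma^2,2^j)+\chi_j\big).$$

**Lemma 5.7.** *Condition 4 holds with*
$$\nu=\mathrm O\Big(\frac1{H\iota^2}\Big),\qquad B_h=\mathrm O\bigg(M_h+Xz\Big(\iota+\sum_{t=1}^{\lceil K/X\rceil}\alpha_t\Big)\bigg).$$

*Proof.* Sum the upper bound of Lemma 5.5 over the episodes with $t_h^k\ge t_0$. By Condition 2, each visit $i$ receives total weight at most $2$. Each $\beta_j$ belongs to at most $2^{j+1}$ visits. The sum is therefore at most a constant times
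$$z\sum_x\sum_{t=1}^{N_h(x)}\alpha_t+\sum_x\sum_{j\in J_h(x)}2^j\beta_j.$$
The rate is non-increasing and $\sum_xN_h(x)=K$, so the first double sum is at most $X\sum_{t\le\lceil K/X\rceil}\alpha_t$. In the second, the first two terms of $\beta_j$ give $M_h$. The term $z/n$ gives $\mathrm O(Xz\iota)$, because $|J_h(x)|\le\log_2K$.

It remains to treat $\theta\mathcal Pf_j$. The sets $\{i:2^{j-1}<i\le2^j\}$ are disjoint, and each has at least $2^{j-1}$ elements. For $i$ in the $j$-th set, $f_j\le f_{h+1}^{k_i}$. With (12), this gives
$$\sum_x\sum_{j\in J_h(x)}2^j\mathcal Pf_j\le2\sum_k[\mathcal P_hf_{h+1}^k](x_h^k)\le4\sum_kf_{h+1}^k(s_{h+1}^k)+16D\iota.$$

Suppose $h<H$, and consider the $m$-th visit to a state $s$ at step $h+1$, in episode $k$. For $m=1$, use $f_{h+1}^k(s)\le2D$. For $m\ge2$, the minimum defining $F_{h+1}^k(s)$ includes visit number $\lceil m/\rho\rceil$. If that visit occurred in episode $k'$, then $f_{h+1}^k(s)\le\phi_{h+1}^{k'}+\varepsilon$. Each $k'$ is used at most $\rho$ times, so
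$$\sum_kf_{h+1}^k(s_{h+1}^k)\le2DS+\rho\Psi_{h+1}.$$
This also holds for $h=H$, where the left side is $K\varepsilon=\Psi_{H+1}$. Since $\theta\rho=1/(H\iota^2)$, the terms $\theta\mathcal Pf_j$ contribute $\mathrm O(Xz+\Psi_{h+1}/(H\iota^2))$. $\square$

### 5.5 Regret Bound

*Proof of Theorem 3.3.* On the good event, Conditions 1–4 hold with $q=1+\mathrm O(1/(H\iota^2))$. Hence $q^H=\mathrm O(1)$ and $q^H-1=\mathrm O(\iota^{-2})$. The second bound cancels the logarithms in $\varepsilon$:
$$(q^H-1)K\varepsilon=\mathrm O(\lambda K\mathcal V),\qquad\lambda K\mathcal V\le\sqrt{H_\gamma XK\mathcal V\ell}\le\Gamma.$$
Theorem 3.2, Lemmas 5.6 and 5.7, and (13) now give
$$R=\mathrm O\Big(\sum_k\Delta_1(s_1^k)+\sum_hM_h+\Gamma+L\Big).\tag{18}$$
We bound $\sum_hM_h$ in two cases. Which case applies is not random.

*Case $\mathcal V\iota<\bar{\mathcal V}\ell$.* Both $w_h(\sigma^2,2^j)$ and $\chi_j$ are $\mathrm O(\sqrt{\sigma^2\iota/2^j})$. Summing the geometric series, then using the Cauchy–Schwarz inequality and (13), we obtain
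$$\sum_hM_h=\mathrm O\Big(\sum_{h,x}\sqrt{\sigma_h^2(x)N_h(x)\iota}\Big)=\mathrm O\big(\sqrt{H_\gamma XK\mathcal V\iota}\big)=\mathrm O(\Gamma).$$
In this case, put $Y\triangleq\sum_k\Delta_1(s_1^k)$.

*Case $\bar{\mathcal V}\ell\le\mathcal V\iota$.* Now $\sum_{h,x}\ell/\lambda_h\le H_\gamma X\ell/\lambda=\Gamma$. For each $(h,x)$, with $N=N_h(x)$, the cube-root branch and the inequality of arithmetic and geometric means give
$$\sum_{j\in J_h(x)}2^jw_h(\sigma^2,2^j)=\mathrm O\big((\lambda_h\sigma^2N)^{1/3}(\ell/\lambda_h)^{2/3}\big)=\mathrm O(\lambda_h\sigma^2N+\ell/\lambda_h).$$
Also $\sum_{j\in J_h(x)}2^j\chi_j\le\lambda_h\sigma^2N+o_h(x)$. By (13), the terms $\lambda_h\sigma^2N$ sum to at most $3\lambda K\mathcal V\le3\Gamma$. Thus
$$\sum_hM_h=\mathrm O\Big(\Gamma+\sum_{h,x}o_h(x)\Big).$$
In this case, put $Y\triangleq\sum_k\Delta_1(s_1^k)+\sum_{h,x}o_h(x)$.

In both cases, (18) gives $R=\mathrm O(\Gamma+L+Y)$ on the good event. Lemma 5.1, Corollary 5.2, and Minkowski's inequality give $\|Y\|_\ell=\mathrm O(\Gamma)$. By Markov's inequality, $Y\le e\|Y\|_\ell$ with probability at least $1-e^{-\ell}$, which proves the high-probability bound. The bound in expectation follows from $\mathbb EY\le\|Y\|_\ell$ and $R\le DK$.

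Finally, we count the memory. Each pair stores a Q-value, a counter, two episode numbers, and the statistics of two blocks. A state with $N\ge1$ visits at a given step has at most
$$1+\log_\rho N\le1+\log_\rho\lceil K/X\rceil+NX/K$$
records. The visit counts of each step sum to $K$, which gives the stated bound. $\square$

*Remark 5.1.* We used fixed initial states only to bound the norm of $\sum_k\Delta_1(s_1^k)$. For adaptively chosen states, this sum is at most $K\max_s\Delta_1(s)$, whose norm is $\mathrm O(S^{1/\ell}\lambda K\mathcal V)$. Theorem 3.3 therefore also holds against an adaptive adversary whenever $\ell\ge\ln S$.

## 6 OPTIMALITY

For completeness, we verify that the leading terms of Corollary 3.4 have the right order, including their dependence on $\gamma$ and $\delta$. The proof is a standard change of measure for the waiting-state construction of Domingues et al. [4].

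**Proposition 6.1.** *Let $X\ge7$, $H_\gamma\ge2$, $\delta\le1/16$, and $K\ge H_\gamma X\ln(1/\delta)$. For every algorithm there is an NS-MDP with rewards in $[0,1]$ and a fixed initial state on which, with probability at least $2\delta$,*
$$R\ge\tfrac1{64}\sqrt{H_\gamma^3XK\ln(1/\delta)}.$$

*Proof.* Let $m=\lfloor H_\gamma/2\rfloor$. There are two absorbing states, good and bad, with one action each. The initial state has one action that stays there and $X-3$ exits. An exit at a step $h\le m$ leads to the good state with probability $1/2$ and otherwise to the bad state. Later exits lead to the bad state. The only reward is $1$ in the good state at steps $h>m$, so reaching that state is worth at least $H_\gamma-m\ge H_\gamma/2$.

There are $N=m(X-3)$ early exits, and $\max\{4,H_\gamma X/8\}\le N\le H_\gamma X/2$. Let $\mathbb P_0$ be the law of the run on this problem. Some early exit is used at most $K/N$ times in expectation. The event $\mathcal A$ that it is used at most $K/2$ times has $\mathbb P_0(\mathcal A)\ge1/2$.

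Raise the success probability of this exit to $1/2+\tau$, where $\tau^2=N\ln(1/(8\delta))/(8K)\le1/16$. Call the new law $\mathbb P_1$. The data-processing inequality and the chain rule give
$$\tfrac12\ln\frac1{\mathbb P_1(\mathcal A)}-\ln2\le\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\frac{4\tau^2K}N=\tfrac12\ln\frac1{8\delta}.$$
Thus $\mathbb P_1(\mathcal A)\ge2\delta$. On $\mathcal A$, the regret in the modified problem is at least $\tau H_\gamma K/4$. The claim follows from $\ln(1/(8\delta))\ge\frac14\ln(1/\delta)$. $\square$

Taking $\delta=1/16$ gives $\mathbb ER=\Omega(\sqrt{H_\gamma^3XK})$.

## 7 CONCLUSIONS

We extended the regret theorem for generalized optimistic Q-learning to estimates with bounded pessimism and to learning rates that behave well only after an initial period. The extension leads to UCB-CR, a model-free method that attains the minimax regret up to a universal constant for large $K$, both in expectation and at a prescribed confidence level. For the learning rates of Corollary 3.4, the choice of rate affects only the lower-order term.

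The result has limitations. The algorithm needs to know $K$, its constants are not optimized, and we have not evaluated it experimentally. The bound is not optimal for small $K$, where the lower-order term dominates. We also do not know whether the dependence on $\ln S$ for adaptively chosen initial states can be removed.
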